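\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\KL}[2]{\operatorname{RE}(#1\|#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\unif}{w_{\mathrm u}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Residual Soft-Bayes: Nearly Instance-Optimal Regret\\ for Mixtures of Experts with Log-Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

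\begin{abstract}
We study the log-loss regret against convex combinations of $N$ experts as a function of what the experts actually predict. List the likelihood ratios of each expert against the competitor over the $T$ rounds, and suppose that these vectors lie within Euclidean distance $\Delta$ of a common $r$-dimensional subspace. We give an algorithm with regret $O((r+\Delta)\ln^{4.5}(NT))$ on every sequence. It knows neither $r$, $\Delta$ nor the subspace, needs no bound on the losses or gradients, and runs in time $N\cdot\poly(T,\ln N)$. We also prove a lower bound for each individual table of expert predictions. When the predicted probabilities are bounded away from zero, the two bounds agree up to logarithmic factors. A single efficient algorithm is therefore nearly minimax optimal for every such set of experts, even compared to learners that see the whole table in advance.
\end{abstract}

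\section{Introduction}\label{sec:intro}

A common way to predict a sequence is to collect many models and mix them. Large collections are usually redundant: they contain one model at many parameter values, or many rules that agree on most inputs. One would expect the price of learning the best mixture to depend on how different the models really are, and only weakly on how many there are. We identify this price and show how to achieve it in polynomial time.

\paragraph{Setup}
There are $N\ge2$ experts and $T\ge2$ rounds. In round $t$, expert $i$ announces a distribution $p^i_t(\cdot)$, the learner announces a distribution $M_t(\cdot)$, and a symbol $x_t$ is observed. We write $p^i_t=p^i_t(x_t)$, $p_t=(p^i_t)_{i\le N}$ and $M_t=M_t(x_t)$. A competitor is a point $a$ of the probability simplex $\cW\subset\Reals^N$, and it assigns probability $A_t=\ip{a}{p_t}$ to the observed symbol. The regret is
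\[
\cR_T(a)=\sum_{t=1}^T\ln\frac{A_t}{M_t}\,.
\]
The sequence is arbitrary, and we consider competitors with finite loss, so $A_t>0$. Our learner predicts $M_t=\ip{w_t}{p_t}$ with $w_t\in\cW$ computed from $p_1,\dots,p_{t-1}$. The upper bound therefore holds for any nonnegative vectors $p_t$, including densities and the returns of a portfolio problem.

Two kinds of guarantee are known that do not depend on the largest gradient. The mixture of \citet{Cov91} has regret $O(N\ln T)$, and \citet{KV02} implemented it in polynomial time by sampling. Much work has gone into faster algorithms with regret $\poly(N,\ln T)$ \citep{LWZ18,MR22,ZAK22,JOG22}, and the optimal order was recently obtained with time per round independent of $T$ \citep{Port26}. These bounds say nothing once $N$ is much larger than $T$. The Soft-Bayes algorithm of \citet{OLL17} instead has regret $O(\sqrt{mT\ln N})$, up to lower-order terms, where $m$ is the number of experts that are ever the best (see also \citealp{OH21}). It also satisfies a second-order bound with leading term
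\begin{equation}\label{eq:second}
2\sqrt{\textstyle\ln N\cdot\max_i\sum_t(p^i_t/M_t-1)^2}\,.
\end{equation}
Here $N$ may be huge, but the bounds grow like $\sqrt T$ as soon as two experts disagree regularly.

Many natural sets of experts lie between these cases. For threshold rules the right rate is about $T^{1/3}$ \citep{KKM16}, and for a fine grid in a smooth parametric family one expects a polylogarithmic rate. Sequential covering numbers give such rates for a known class, but not efficient algorithms \citep{RS14,BFR20}. For bounded losses one could combine sparse approximation in convex hulls \citep{Mak96} with a prior on sparse mixtures \citep{Ger13}, at the cost of summing over exponentially many supports. Ridge-regularised second-order methods adapt to the spectrum of the data \citep{LACL16,CLV17}, but they need bounded gradients, and they measure the approximation error summed over all experts. Adaptation to an unknown low rank \citep{HKLM16} or to the empirical Rademacher complexity \citep{FRS17} has been studied for linear and Lipschitz losses, where curvature is not available and the typical rate remains $\sqrt T$.

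\paragraph{Contributions}
For a matrix $X$ with columns $X^1,\dots,X^N$ let
\[
\Delta_r(X)=\min_{\rank(X')\le r}\ \max_{i\le N}\|X^i-X'^i\|
\qquad\text{and}\qquad
d(X)=\min_{r\ge1}\ \bigl(r+\Delta_r(X)\bigr)\,.
\]
Thus $\Delta_r(X)$ is the Kolmogorov width of the set of columns. We think of $d(X)$ as the effective number of experts. Let $X(a)$ be the $T\times N$ matrix with entries $p^i_t/A_t$. Our main result (Section~\ref{sec:upper}) is an algorithm that guarantees
\begin{equation}\label{eq:headline}
\cR_T(a)=O\bigl(d(X(a))\,\ln^{4.5}(NT)\bigr)\qquad\text{for all }a\in\cW\,,
\end{equation}
and that can be implemented by sampling in time $N\cdot\poly(T,\ln N)$. Up to logarithms, the choice $r=N$ gives Cover's bound, and $r=1$ gives \eqref{eq:second} with $A_t$ in place of $M_t$.

In Section~\ref{sec:lower} we show that for every table $P$ of expert predictions, every learner suffers regret at least $d(P)/13-1$. This holds even if the learner knows $P$ and the data are drawn from a mixture of the experts. When the entries of $P$ are bounded away from zero, it matches \eqref{eq:headline} up to logarithms. As far as we know, no polynomial-time algorithm was known to have this kind of optimality, even with bounded gradients.

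In Section~\ref{sec:apps} we derive regret $\tilde O(r)$ for experts of rank $r$, regret $\tilde O(T^{V/(2V+1)})$ for mixtures over a class of VC dimension $V$, and polylogarithmic regret for Gaussian location mixtures on arbitrary real sequences. We also give a shifting bound in which both the competitor and the subspace may change.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The uniform point of $\cW$ is $\unif$, and $\KL{\cdot}{\cdot}$ is the relative entropy. For a vector $e$, the entrywise square is $e^2$. The notation $\tilde O$ hides powers of $\ln(NT)$. Throughout,
\[
L=\ln(8NT)>3\,,\qquad J=\lceil\log_2(8NT)\rceil\le2L\,,\qquad \tau=\frac1{64L}\,.
\]
We often use the following immediate property: deleting rows of $X$, and multiplying the others by factors of absolute value at most $c$, multiplies $\Delta_r(X)$ by at most $c$.

\section{The Residual Soft-Bayes algorithm}\label{sec:alg}

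The algorithm runs $J^2$ \emph{advisers}, one for each learning rate $\eta\in\{2^{-1},\dots,2^{-J}\}$ and each scale $K\in\{2^1,\dots,2^J\}$. In every round each adviser proposes a point of $\cW$. We first describe how the proposals are combined and then how they are computed.

\paragraph{Combining the advisers}
We use the multi-learning-rate Soft-Bayes rule of \citet{OLL17}. Let adviser $j$ have learning rate $\eta^j$ and propose $\bar v^j_t\in\cW$. Starting from uniform weights $\pi_1$, set
\begin{equation}\label{eq:sb}
w_t=\frac{\sum_j\pi^j_t\eta^j\bar v^j_t}{\sum_j\pi^j_t\eta^j}\,,\qquad
M_t=\ip{w_t}{p_t}\,,\qquad
\pi^j_{t+1}=\pi^j_t\left(1-\eta^j+\eta^j\frac{\ip{\bar v^j_t}{p_t}}{M_t}\right).
\end{equation}
The choice of $w_t$ keeps $\sum_j\pi^j_t$ equal to one. Now fix an adviser $(\eta,K)$, drop the index $j$, and define its \emph{gradient} and its \emph{gain} by
\[
z_t=\eta\,\frac{p_t}{M_t}\,,\qquad G_t(w)=\ln\bigl(1-\eta+\ip{w}{z_t}\bigr)\,.
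\]
Since $\pi_{T+1}\le1$ and $\pi_1=J^{-2}$, every adviser satisfies
\begin{equation}\label{eq:nogain}
\sum_{t=1}^TG_t(\bar v_t)\le\ln J^2\le2L\,.
\end{equation}
The analysis will show that if the regret were large, then some adviser would violate \eqref{eq:nogain}.

\paragraph{Splitting a gradient}
After round $t$ the adviser chooses $\alpha_t\in[0,1]$ and stores the row $y_t=\alpha_tz_t$. Let $Y_t$ be the $t\times N$ matrix of stored rows. The new row is split into a combination of the older rows and a residual:
\begin{equation}\label{eq:split}
y_t=Y_{t-1}^\top\beta_t+e_t\,,\qquad \beta_t\in\Reals^{t-1}\,.
\end{equation}
We want the coefficients $\beta_t$ to be small, and we want the accumulated residual $c^i_t=\sum_{s\le t}(e^i_s)^2$ to be small for \emph{every} expert $i$. With $\phi(c)=\frac KN\exp(c/K^2)$, the cost of a split is
\[
\chi_t(\alpha,\beta)=\|\beta\|^2+\sum_{i=1}^N\Bigl[\phi\bigl(c^i_{t-1}+(\alpha z_t-Y_{t-1}^\top\beta)_i^2\bigr)-\phi(c^i_{t-1})\Bigr]\,.
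\]
This function is jointly convex and vanishes at $(0,0)$. The adviser chooses as follows.
\begin{itemize}
\item If $\max_iz^i_t>2T^2$, then $\alpha_t=0$ and $\beta_t=0$.
\item Otherwise $\alpha_t$ is the largest $\alpha\in[0,1]$ with $\min_\beta\chi_t(\alpha,\beta)\le\tau$, and $\beta_t$ minimises $\chi_t(\alpha_t,\cdot)$.
\end{itemize}
The round is \emph{accepted} if $\alpha_t=1$ and \emph{rejected} otherwise. Let $\cA$ be the set of accepted rounds, and write $\chi_t=\chi_t(\alpha_t,\beta_t)\le\tau$ and $S=\sum_{t}\chi_t$. The cost is a nonlinear version of an online ridge leverage score \citep{CMP16}, and shrinking a row to cap its score is an idea from row sampling \citep{CLMMPS15}.

\paragraph{The advice}
For $w\in\cW$ and $\theta\in\Reals^t$ define
\begin{align*}
F_t(w)&=6KL\,\KL{w}{\unif}+\frac2K\ip{w}{c_t}-\sum_{s\in\cA\cap[t]}G_s(w)\,,\\
U_t(\theta)&=\min_{w\in\cW}\ \Bigl(F_t(w)+\half\|Y_tw-\theta\|^2\Bigr)\,,
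\end{align*}
and let $\hat w_t(\theta)$ be the minimiser. The function $U_t$ is convex, being a partial minimum of a jointly convex function. The advice is $v_1=\unif$ and
\begin{equation}\label{eq:advice}
v_{t+1}=\frac{\int \hat w_t(\theta)\,e^{-U_t(\theta)}\,\mathrm d\theta}{\int e^{-U_t(\theta)}\,\mathrm d\theta}\,.
\end{equation}
The adviser proposes $\bar v_t=(1-\frac1T)\hat v_t+\frac1T\unif$, where $\hat v_t\in\cW$ is any estimate of $v_t$ with
\begin{equation}\label{eq:accuracy}
|\ip{\hat v_t-v_t}{p_t}|\le\frac{\max_ip^i_t}{4T^3}\,.
\end{equation}
The \emph{exact} algorithm uses $\hat v_t=v_t$ and is deterministic. In all cases $w^i_t\ge1/(NT)$, and hence
\begin{equation}\label{eq:floor}
p^i_t/M_t\le NT\,.
\end{equation}

\paragraph{Bayesian interpretation}
Imagine that a noisy measurement $\theta\sim\mathcal N(Y_tw,I)$ of the unknown mixture $w$ were available. Then $\hat w_t(\theta)$ would be a penalised maximum likelihood estimate, and the denominator of \eqref{eq:advice} is proportional to the associated Shtarkov integral. Without $F_t$ this is the Wills functional, whose role in universal coding is studied by \citet{Mou23}. In directions along which $Y_tw$ varies a lot, the estimate follows $\theta$, so \eqref{eq:advice} integrates over those directions as Cover's mixture does. In the other directions it optimises with an entropic penalty, and does not pay for their number. The term $\ip{w}{c_t}$ is the second-order correction of Prod \citep{CMS07}, in the additive form used by \citet{HK10} and \citet{SL14}, but applied to the residuals only.

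\section{A lower bound for every set of experts}\label{sec:lower}

In this section the alphabet is finite and the predictions of the experts are fixed in advance. They form a table $P$ with a row for each pair $(t,x)$, a column for each expert $i$, and entries $p^i_t(x)$.

\begin{theorem}\label{thm:lower}
For every table $P$ and every learner, which may know $P$ and may announce arbitrary distributions, there is an $a\in\cW$ with the following property. If the symbols are drawn independently, with $x_t\sim\sum_ia^ip^i_t(\cdot)$, then
\[
\E\,\cR_T(a)\ge\frac{d(P)}{13}-1\,.
\]
\end{theorem}

The proof combines the redundancy--capacity bound with a greedy volume argument of the kind used in approximation theory (for example by \citealp{LS24}).

\begin{proof}
Let $k$ be the largest integer with $\Delta_k(P)\ge12k$, or $k=0$ if no positive integer has this property. Then $d(P)\le(k+1)+\Delta_{k+1}(P)\le13(k+1)$, so it suffices to prove a lower bound of $k$. The expected regret is a relative entropy, which settles the case $k=0$.

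For $k\ge1$, choose $k+1$ columns one after the other, starting from any column. The span of at most $k$ columns has dimension at most $k$, so the next column can be chosen at distance at least $12k$ from the span of the previous ones. The chosen columns are the vertices of a $k$-dimensional simplex of volume at least $(12k)^k/k!\ge12^k$. Draw $f=Pa$ uniformly from this simplex. Its differential entropy within the affine hull satisfies $h(f)\ge k\ln12$.

Let $o$ be the vector whose entry $(t,x)$ indicates whether $x_t=x$. Given $f$, it has mean $f$ and covariance at most $\diag(f)\preceq I$. The orthogonal projection $\hat f$ of $o$ onto the affine hull therefore has $\E\|\hat f-f\|^2\le k$. Gaussians maximise entropy, so $h(f\mid x_{1:T})\le\frac k2\ln(2\pi e)$. The regret of any learner, averaged over $f$, is at least the mutual information
\[
h(f)-h(f\mid x_{1:T})\ge k\bigl(\ln12-\half\ln(2\pi e)\bigr)\ge k\,.\qedhere
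\]
\end{proof}

\section{Regret against a mixture}\label{sec:upper}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds whenever all advisers satisfy \eqref{eq:accuracy} in all rounds. For every sequence of at most $T$ rounds, every $a\in\cW$ with finite loss and every $r\ge1$, the regret of Residual Soft-Bayes satisfies
\[
\cR_T(a)\le C\,L^4\Bigl(r+\sqrt L\,\Delta_r(X(a))\Bigr)\,.
\]
\end{theorem}

\begin{theorem}\label{thm:time}
For every $\delta\in(0,1)$ the algorithm has a randomised implementation that uses $N\cdot\poly(T,\ln(N/\delta))$ operations on real numbers. On every fixed sequence, with probability at least $1-\delta$, it satisfies the bound of Theorem~\ref{thm:main} for all $a$ and $r$.
\end{theorem}

Theorem~\ref{thm:time} is proved in Appendix~\ref{app:time}. For Theorem~\ref{thm:main} we need two lemmas about a single adviser $(\eta,K)$, proved in Appendices~\ref{app:split} and~\ref{app:advice}. The first says that splitting is cheap when most gradients have small width. Each of the remaining rounds, however wild, costs only $O(\tau)$.

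\begin{lemma}\label{lem:split}
\begin{enumerate}
\item[(i)] For every expert $i$ we have $c^i_T\le K^2L$.
\item[(ii)] Let $I\subseteq[T]$ and $n=T-|I|$. Suppose that the matrix $Z_I$ with rows $(z_t)_{t\in I}$ has entries at most $2T^2$, and that $\tau K^2\ge3\Delta_r(Z_I)^2$. Then both $S$ and $|I\setminus\cA|$ are at most
\[
\frac{18rL}{\tau}+K+2\tau n\,.
\]
\end{enumerate}
\end{lemma}

The second lemma says that the cost of splitting controls the regret of the adviser.

\begin{lemma}\label{lem:advice}
For every $w\in\cW$,
\[
\sum_{t\in\cA}\bigl(G_t(w)-G_t(v_t)\bigr)\le5S+7KL^2\,.
\]
\end{lemma}

One difficulty remains. The advisers see $p_t/M_t$, whereas the theorem is about $p_t/A_t$, and the two are very different in rounds where the learner predicts much worse than the competitor. We bound the number of such rounds one scale at a time, using the adviser whose learning rate matches the scale.

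\begin{proof}[Proof of Theorem~\ref{thm:main}]
We write the proof for exactly $T$ rounds. It uses $T$ only as an upper bound on their number, as do the proofs of the lemmas.

Let $\Delta=\Delta_r(X(a))$. By \eqref{eq:floor} the regret is at most $TL$, so we may assume that $56\sqrt L\Delta\le T$. Let $K$ be the smallest available scale with $K\ge56\sqrt L\Delta$. Then
\begin{equation}\label{eq:K}
K\le2+112\sqrt L\Delta\qquad\text{and}\qquad\tau K^2\ge3(4\Delta)^2\,.
\end{equation}
Pick one best expert in each round. Let $b\in\cW$ give weight $1-1/T$ to $a$ and spread the remaining weight uniformly over the picked experts. Then $B_t=\ip b{p_t}$ satisfies
\[
B_t\ge(1-1/T)A_t\ge A_t/2\qquad\text{and}\qquad B_t\ge\max_ip^i_t/T^2\,.
\]
Put $s_t=B_t/M_t\le NT$ and $R=\sum_t\ln s_t$. Since $\cR_T(a)\le R+2$, it suffices to bound $R$, and we may assume $R\ge0$. Let
\[
n_j=|\{t:s_t>2^j\}|\,.
\]
Let $j_0$ be the smallest integer with $2^{j_0}\ge8L$. We have $j_0\le J$ because $2^J\ge e^L\ge8L$.

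\emph{Step 1: the gain of the competitor at one scale.}
Fix $j\in\{j_0,\dots,J\}$ and consider the adviser $(\eta,K)$ with $\eta=2^{-j}$. Let $I=\{t:\eta s_t\le2\}$, whose complement has $n_{j+1}$ elements. For $t\in I$,
\[
z_t=\eta s_t\,\frac{p_t}{B_t}=\frac{\eta s_tA_t}{B_t}\cdot\frac{p_t}{A_t}\,.
\]
The first expression shows that $\max_iz^i_t\le2T^2$, and the second that $\Delta_r(Z_I)\le4\Delta$. By \eqref{eq:K}, Lemma~\ref{lem:split}(ii) applies.

We have $G_t(b)\le\ln3$ for $t\in I$ and $G_t(b)\ge0$ for $t\notin I$. Together with Lemma~\ref{lem:advice} this gives
\[
\sum_{t\in I}G_t(b)\le\sum_{t\in\cA}G_t(b)+2|I\setminus\cA|
\le\sum_{t\in\cA}G_t(v_t)+2|I\setminus\cA|+5S+7KL^2\,.
\]
In an accepted round, \eqref{eq:accuracy} gives $\ip{\hat v_t}{z_t}\ge\ip{v_t}{z_t}-\frac1{2T}$. Since $1-\eta\ge\half$, it follows that $e^{G_t(\bar v_t)}\ge(1-1/T)^2e^{G_t(v_t)}$. In a rejected round, $G_t(\bar v_t)\ge\ln(1-\eta)\ge-2\eta\ge-1$. By \eqref{eq:nogain},
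\[
\sum_{t\in\cA}G_t(v_t)\le3+\sum_{t\in\cA}G_t(\bar v_t)\le3+2L+|I\setminus\cA|+2\eta n_{j+1}\,.
\]
Combining the last two displays with Lemma~\ref{lem:split}(ii), and using $3+2L\le KL^2$,
\begin{equation}\label{eq:onescale}
\sum_{t\in I}G_t(b)\le(2\eta+16\tau)\,n_{j+1}+Q\,,
\qquad\text{where }Q=\frac{144rL}{\tau}+8K+8KL^2\,.
\end{equation}
By \eqref{eq:K} we have $Q=O(L^2(r+\sqrt L\Delta))$, and $Q$ does not depend on $j$.

\emph{Step 2: from the gain to the regret.}
By concavity of the logarithm, for every $t$,
\[
G_t(b)-\eta\ln s_t=\ln(1-\eta+\eta s_t)-\eta\ln s_t\ge0\,.
\]
If $2^j<s_t\le2^{j+1}$, then this difference is at least $\ln(2-\eta)-\eta L\ge\half$, because $\eta\le1/(8L)$. For $t\notin I$ we use $\ln s_t\le L$. Hence
\[
\eta R+\half(n_j-n_{j+1})\le\sum_{t\in I}G_t(b)+\eta Ln_{j+1}\,,
\]
and \eqref{eq:onescale} gives
\begin{equation}\label{eq:key}
2^{-j}R+\half(n_j-n_{j+1})\le\Bigl(2L\,2^{-j}+\frac1{4L}\Bigr)n_{j+1}+Q\,.
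\end{equation}

\emph{Step 3: combining the scales.}
As $R\ge0$, inequality \eqref{eq:key} implies
\[
n_j\le\Bigl(1+4L\,2^{-j}+\frac1{2L}\Bigr)n_{j+1}+2Q\qquad\text{for }j_0\le j\le J\,.
\]
The product of the factors in brackets is at most $\exp(8L\,2^{-j_0}+J/(2L))\le e^2$, and $n_{J+1}=0$. Therefore $n_j\le2e^2JQ\le30LQ$ for all $j\ge j_0$. Finally apply \eqref{eq:key} with $j=j_0$. Since $8L\le2^{j_0}\le16L$,
\[
\frac R{16L}\le\Bigl(\frac14+\frac1{4L}\Bigr)30LQ+Q\le11LQ\,.
\]
Thus $R\le176L^2Q$, as required.
\end{proof}

\begin{corollary}\label{cor:optimal}
Let $P$ be a table whose entries are at least $\rho>0$. Let $\cR^*(P)$ be the minimax regret of a learner that knows $P$ in advance. The exact algorithm, which knows only $N$ and $T$, satisfies
\[
\max_{x_{1:T}}\ \max_{a\in\cW}\ \cR_T(a)\le\frac{CL^{4.5}}\rho\,d(P)\le\frac{13\,CL^{4.5}}\rho\bigl(\cR^*(P)+1\bigr)\,.
\]
\end{corollary}

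\begin{proof}
The matrix $X(a)$ consists of the rows $(t,x_t)$ of $P$, multiplied by $1/A_t\le1/\rho$. So $\Delta_r(X(a))\le\Delta_r(P)/\rho$. Now use Theorems~\ref{thm:main} and~\ref{thm:lower}.
\end{proof}

For fixed $\rho$, neither revealing the table in advance nor drawing the symbols from a mixture of the experts lowers the minimax regret by more than logarithmic factors.

\section{Structured experts and tracking}\label{sec:apps}

All the bounds in this section are stated for the exact algorithm. They hold with high probability for the implementation of Theorem~\ref{thm:time}.

\subsection{Structured expert sets}

The algorithm is not told which, if any, of the following situations it faces.

\begin{corollary}\label{cor:examples}
The following hold for every sequence and every competitor.
\begin{enumerate}
\item[(i)] If the matrix $(p^i_t)$ has rank $r$, then $\cR_T(a)=O(rL^4)$.
\item[(ii)] Let the alphabet be binary and fix $\rho\in(0,\half)$. Suppose that expert $i$ predicts $\rho$ or $1-\rho$ according to the output of a classifier $h_i$ on some side information, and that $\{h_1,\dots,h_N\}$ has VC dimension $V$. Then $\cR_T(a)=O\bigl(T^{V/(2V+1)}L^{4.5}\bigr)$, with a constant depending on $V$ and $\rho$.
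\item[(iii)] Let the experts be the densities $\mathcal N(\mu_i,1)$ with equally spaced means $-1=\mu_1<\dots<\mu_N=1$. Then $\cR_T(a)=O(L^6)$ for arbitrary $x_1,\dots,x_T\in\Reals$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Here $\Delta_r(X(a))=0$.

(ii) By \citet{Hau95}, for each $\varepsilon\in(0,1]$ there are at most $e(V+1)(2e/\varepsilon)^V$ classifiers in the class such that every $h_i$ disagrees with one of them in at most $\varepsilon T$ of the rounds. Their columns span a subspace within distance $\sqrt{\varepsilon T}/\rho$ of every column of $X(a)$. Take $\varepsilon=T^{-1/(2V+1)}$.

(iii) Up to a factor depending only on $t$, we have $p^i_t=e^{-\mu_i^2/2}e^{-|x_t|g_i}$, where $g_i=1-\mu_i$ if $x_t\ge0$ and $g_i=1+\mu_i$ otherwise. One of the $g_i$ is zero, and the others are covered by $O(\ln N)$ intervals $[D,2D]$. The function $g\mapsto e^{-|x_t|g}$ has modulus at most one on the complex disc with centre and radius $3D/2$. By Cauchy's estimates, the first $k$ terms of its Taylor series at the centre approximate it within $2\cdot3^{-k}$ on $[D,2D]$. Taking both signs of $x_t$ into account, all rows lie entrywise within $2\cdot3^{-k}$ of a fixed subspace of dimension $O(k\ln N)$.

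Replace $a$ by $(1-\frac1T)a+\frac1T\unif$, which lowers the regret by at most $2$. Then $A_t\ge e^{-1/2}/(NT)$ in the above normalisation. Some $k=O(L)$ therefore gives $\Delta_r(X(a))\le1$ with $r=O(L^2)$.
\end{proof}

In (i) and (iii) the ratios between the predictions of different experts can be arbitrarily large. The bounds are also stable under corruption: changing $k$ rows or columns of $X(a)$ arbitrarily increases $d(X(a))$ by at most $k$.

\subsection{Shifting regret}

\citet{OLL17} ask for tracking guarantees, and for a way to stop paying for experts that mattered only long ago. The standard sleeping-experts construction \citep{FSSW97,HS09} provides both for our measure of complexity. For an interval $E\subseteq[T]$, let $X_E(a)$ be the matrix $(p^i_t/A_t)$ restricted to the rounds in $E$.

\begin{corollary}\label{cor:shift}
There is an algorithm, running $T$ copies of Residual Soft-Bayes, such that for every interval $E$ and every $a$ with finite loss on $E$,
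\[
\sum_{t\in E}\ln\frac{A_t}{M_t}\le CL^{4.5}\,d(X_E(a))+2\ln T\,.
\]
\end{corollary}

\begin{proof}
Start a fresh copy in every round. Apply \eqref{eq:sb} with one index for each interval $E$. This index proposes the weights of the copy that was started at the beginning of $E$, and it has learning rate one during $E$ and zero otherwise. The weights $\pi_t$ remain normalised and start at $T^{-2}$ or more. On $E$ the combined predictor therefore loses at most $2\ln T$ relative to that copy, to which Theorem~\ref{thm:main} applies.
\end{proof}

Against a competitor that uses $a_k$ on the $k$th interval $E_k$ of a partition, the regret is thus $\tilde O(\sum_kd(X_{E_k}(a_k)))$. Each interval is charged only for the differences between experts that appear during it.

\section{Conclusion}\label{sec:conc}

We have shown that the regret against mixtures of experts is controlled by a Kolmogorov width, and that this bound can be achieved in polynomial time without knowledge of the experts' structure and without any bound on the gradients. For probabilities bounded away from zero it is optimal, up to logarithms, for each table of predictions. We close with one extension and two limitations.

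\paragraph{Other losses}
The result transfers to the square loss. Let the experts predict $f_t\in[0,1]^N$, let the learner predict $m_t=\ip{w_t}{f_t}$, and let the outcome be $o_t\in[0,1]$. Give the exact algorithm the inputs $p^i_t=1+(o_t-m_t)(f^i_t-m_t)/2$. Then $M_t=1$, and $\ln(1+q)\ge q-q^2$ for $|q|\le\half$ yields
\[
(o_t-m_t)^2-(o_t-\ip a{f_t})^2\le4\ln A_t\,.
\]
Also $\Delta_{r+1}(X(a))\le\Delta_r(f)$, where $f$ is the matrix with rows $f_t$. The square-loss regret against every convex combination is therefore $\tilde O(d(f))$.

\paragraph{Very small probabilities}
Theorem~\ref{thm:main} holds for all probabilities, but Corollary~\ref{cor:optimal} has a factor $1/\rho$, and we do not claim instance-optimality without it. In particular, we have not shown that Theorem~\ref{thm:main} implies the $O(\sqrt{mT\ln N})$ bound of Soft-Bayes, although a Bayesian mixture of the two algorithms has both guarantees at an extra cost of $\ln2$. Finding the right complexity measure when $\rho$ is very small is an open problem.

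\paragraph{Running time}
The running time is linear in $N$ up to logarithms, but its degree in $T$ is large, so the algorithm is far from the $O(N)$ operations per round of Soft-Bayes. We have not optimised the constants or the power of $L$. It would be interesting to replace the integral \eqref{eq:advice} by a single convex program, as \citet{JOG22} did for Cover's mixture.

\appendix

\section{The cost of splitting}\label{app:split}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The sum $\sum_i\phi(c^i_t)$ starts at $K$ and increases by at most $\chi_t$ in round $t$. Hence
\begin{equation}\label{eq:mass}
\sum_i\phi(c^i_T)\le K+S\le K(1+T)\,.
\end{equation}
This gives $c^i_T\le K^2\ln(N(1+T))\le K^2L$, which is (i).

For (ii), let $u^i_t=\phi'(c^i_t)=\phi(c^i_t)/K^2$. These numbers are nondecreasing in $t$. Write $u=u_T$. By \eqref{eq:mass} and $K\ge2$,
\begin{equation}\label{eq:umass}
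\sum_iu^i\le\frac{K+S}{K^2}\le T\,.
\end{equation}
Fix $t\in I$ and consider the convex quadratic
\[
q_t(\beta)=\|\beta\|^2+\sum_iu^i_t\,(y_t-Y_{t-1}^\top\beta)_i^2\,.
\]
At $\beta_t$ it has the same gradient as $\chi_t(\alpha_t,\cdot)$, and that gradient is zero. So $\beta_t$ minimises $q_t$. Convexity of $\phi$ gives $\phi(c^i_t)-\phi(c^i_{t-1})\le u^i_t(e^i_t)^2$, and so $\chi_t\le q_t(\beta_t)$. Increasing the weights and restricting the support of $\beta$ can only increase the minimum. Therefore
\[
\chi_t\le\ell_t:=\min\Bigl\{\|\beta\|^2+\sum_iu^i(y_t-Y_{t-1}^\top\beta)_i^2\ :\ \beta\text{ is supported on }I\cap[t-1]\Bigr\}\,.
\]
Let $Y_I$ have rows $(y_t)_{t\in I}$ and put $H=Y_I\diag(u)Y_I^\top$. By the variational formula for a Schur complement, the numbers $1+\ell_t$ are the ratios of consecutive leading principal minors of $\mathrm{Id}+H$. Since $x\le\frac32\ln(1+x)$ on $[0,1]$,
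\[
S_I:=\sum_{t\in I}\chi_t\le\frac32\sum_{t\in I}\ln(1+\ell_t)=\frac32\ln\det(\mathrm{Id}+H)\,.
\]
Because $\alpha_t\le1$, the columns of $Y_I$ lie within distance $\Delta_r(Z_I)$ of a subspace of dimension at most $r$. Extend an orthonormal basis of this subspace to one of $\Reals^I$. Hadamard's inequality in that basis gives
\[
\ln\det(\mathrm{Id}+H)\le r\ln(1+\tr H)+\Delta_r(Z_I)^2\sum_iu^i\,.
\]
By \eqref{eq:umass} we have $\tr H\le T\cdot T\cdot(2T^2)^2$, so $\ln(1+\tr H)\le6L$. Using \eqref{eq:umass} again, and the assumption on $K$,
\[
S_I\le9rL+\frac\tau2(K+S)\,.
\]
Substituting $S\le S_I+\tau n$ and rearranging gives $S_I\le18rL+\tau K+\tau^2n$, and the bound on $S$ follows.

The function $\alpha\mapsto\min_\beta\chi_t(\alpha,\beta)$ is finite and convex on $\Reals$, hence continuous. Every rejected round in $I$ therefore has $\chi_t=\tau$. So $|I\setminus\cA|\le S_I/\tau$, which gives the other bound.
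\end{proof}

\section{The regret of an adviser}\label{app:advice}

\begin{lemma}\label{lem:prod}
Let $w,w'\in\cW$, $\mu>0$, $\lambda\in\Reals$ and $e\in\Reals^N$, with $|\lambda e^i|\le\mu/2$ for all $i$. Then
\[
\lambda\ip{w'-w}{e}\le\mu\KL{w'}{w}+\frac{\lambda^2}\mu\ip{w'}{e^2}\,.
\]
\end{lemma}

\begin{proof}
This is the usual Prod argument. Let $q=\lambda e/\mu$. Using $x-x^2\le\ln(1+x)$ for $|x|\le\half$, and then Jensen's inequality,
\[
\ip{w'}{q-q^2}\le\sum_iw'^i\ln(1+q^i)\le\KL{w'}{w}+\ln(1+\ip wq)\le\KL{w'}{w}+\ip wq\,.
\]
Multiply by $\mu$.
\end{proof}

\begin{lemma}\label{lem:huber}
For $\sigma\ge1$ let $h_\sigma(\xi)=\max_{|\nu|\le\sqrt{2L}}(\nu\xi-\sigma\nu^2/2)$. Then
\[
\frac1{\sqrt{2\pi}}\int_\Reals e^{-h_\sigma(\xi)}\,\mathrm d\xi\le\sqrt\sigma+\frac1T\,.
\]
\end{lemma}

\begin{proof}
For $|\xi|\le\sigma\sqrt{2L}$ we have $h_\sigma(\xi)=\xi^2/(2\sigma)$, and this region contributes at most $\sqrt\sigma$. Elsewhere $h_\sigma(\xi)=\sqrt{2L}\,|\xi|-\sigma L$, which contributes $e^{-\sigma L}/\sqrt{\pi L}\le1/T$.
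\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:advice}]
Let $\tilde G_t=G_t$ in accepted rounds and $\tilde G_t=0$ in rejected rounds. Define
\[
\Psi_t=(2\pi)^{-t/2}\int_{\Reals^t}e^{-U_t(\theta)}\,\mathrm d\theta\,,\qquad\Psi_0=1\,.
\]
The integral is finite because $U_t$ grows quadratically. We claim that
\begin{equation}\label{eq:step}
\ln\Psi_t\le\ln\Psi_{t-1}+\tilde G_t(v_t)+5\|\beta_t\|^2+\frac1T\,.
\end{equation}

Fix $\theta\in\Reals^{t-1}$ and $\theta_t\in\Reals$, and let $w=\hat w_{t-1}(\theta)$. For an arbitrary $w'\in\cW$ put
\[
m=\ip{w'-w}{y_t}\,,\qquad\xi=\theta_t-\ip w{y_t}\,,\qquad
D=6KL\,\KL{w'}{w}+\half\|Y_{t-1}(w'-w)\|^2\,.
\]
The minimiser $w$ has full support, because the entropy has infinite slope at the boundary while the other terms have bounded gradients. Optimality of $w$ and concavity of the gains give
\begin{equation}\label{eq:bregman}
F_{t-1}(w')+\half\|Y_{t-1}w'-\theta\|^2\ge U_{t-1}(\theta)+D\,.
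\end{equation}

We next compare $m$ with $D$. By \eqref{eq:split},
\[
m=\ip{\beta_t}{Y_{t-1}(w'-w)}+\ip{w'-w}{e_t}\,.
\]
Lemma~\ref{lem:split}(i) gives $|e^i_t|\le K\sqrt L$. So Lemma~\ref{lem:prod} applies to the second term with $\mu=6KL$ whenever $|\lambda|\le3\sqrt L$, and then $\lambda^2/\mu\le2/K$. With Young's inequality for the first term we obtain
\begin{equation}\label{eq:stable}
\lambda m\le D+\frac2K\ip{w'}{e_t^2}+\frac{\lambda^2}2\|\beta_t\|^2\qquad\text{for all }|\lambda|\le3\sqrt L\,.
\end{equation}

By concavity, $\tilde G_t(w')\le\tilde G_t(w)+\gamma m$, where $\gamma=1/(1-\eta+\ip w{z_t})\le2$ in an accepted round and $\gamma=0$ in a rejected round. Let $|\nu|\le\sqrt{2L}$, so that $|\gamma+\nu|\le3\sqrt L$. The new quadratic term satisfies
\[
\half(\ip{w'}{y_t}-\theta_t)^2=\half(\xi-m)^2\ge\nu(\xi-m)-\half\nu^2\,.
\]
Combining these two inequalities with \eqref{eq:bregman}, and then using \eqref{eq:stable} with $\lambda=\gamma+\nu$,
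\begin{align*}
F_t(w')+\half\|Y_tw'-(\theta,\theta_t)\|^2
&\ge U_{t-1}(\theta)-\tilde G_t(w)+D+\frac2K\ip{w'}{e_t^2}-(\gamma+\nu)m+\nu\xi-\frac{\nu^2}2\\
&\ge U_{t-1}(\theta)-\tilde G_t(w)-\frac{(\gamma+\nu)^2}2\|\beta_t\|^2+\nu\xi-\frac{\nu^2}2\\
&\ge U_{t-1}(\theta)-\tilde G_t(w)-4\|\beta_t\|^2+\nu\xi-\frac{\sigma\nu^2}2\,,
\end{align*}
where $\sigma=1+2\|\beta_t\|^2$. The last line does not depend on $w'$. Minimising over $w'$ and maximising over $\nu$,
\[
U_t(\theta,\theta_t)\ge U_{t-1}(\theta)-\tilde G_t(\hat w_{t-1}(\theta))-4\|\beta_t\|^2+h_\sigma(\xi)\,.
\]
Now integrate $e^{-U_t}$ over $\theta_t$, using Lemma~\ref{lem:huber} and $\sqrt\sigma+1/T\le\exp(\|\beta_t\|^2+1/T)$, and then over $\theta$:
\[
\Psi_t\le e^{5\|\beta_t\|^2+1/T}\,(2\pi)^{-(t-1)/2}\int e^{\tilde G_t(\hat w_{t-1}(\theta))}\,e^{-U_{t-1}(\theta)}\,\mathrm d\theta\,.
\]
The function $e^{\tilde G_t}$ is affine, so \eqref{eq:advice} turns this into \eqref{eq:step}.

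Finally, for any $w\in\cW$ we have $U_T(\theta)\le F_T(w)+\half\|Y_Tw-\theta\|^2$. With Lemma~\ref{lem:split}(i) this gives
\[
\ln\Psi_T\ge-F_T(w)\ge\sum_{t\in\cA}G_t(w)-6KL\ln N-2KL\,.
\]
Summing \eqref{eq:step} over $t$, and using $\|\beta_t\|^2\le\chi_t$ and $6KL\ln N+2KL+1\le7KL^2$, completes the proof.
\end{proof}

\section{Implementation}\label{app:time}

We use the following result of \citet{DMM19}. Let $U:\Reals^t\to\Reals$ be convex with $1$-Lipschitz gradient, and let $\Gamma$ be the distribution with density proportional to $e^{-U}$. Starting from $\theta^{(0)}=0$, iterate
\[
\theta^{(k+1)}=\theta^{(k)}-h\nabla U(\theta^{(k)})+\sqrt{2h}\,g_k\,,
\]
where $h\le1$ and the $g_k$ are independent standard Gaussians. If $k$ is uniform in $[n]$, then the law of $\theta^{(k)}$ has relative entropy at most $\E_\Gamma\|\theta\|^2/(2hn)+th$ with respect to $\Gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
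There are $J^2$ advisers, so it suffices to treat one adviser in one round. All entries of $Y_t$ lie in $[0,2T^2]$.

\emph{Sampling.}
The function $U_t$ is the Moreau envelope of the convex function $y\mapsto\min\{F_t(w):Y_tw=y\}$. It therefore has the $1$-Lipschitz gradient $\nabla U_t(\theta)=\theta-Y_t\hat w_t(\theta)$. Since $\|Y_tw\|^2\le4T^5$ on $\cW$, integration by parts gives
\[
t=\E_\Gamma\ip\theta{\nabla U_t(\theta)}\ge\half\bigl(\E_\Gamma\|\theta\|^2-4T^5\bigr)\,,
\]
so $\E_\Gamma\|\theta\|^2\le5T^5$. By the cited result and Pinsker's inequality, $\poly(T)$ steps produce a sample whose law is within total variation $1/(16T^3)$ of $\Gamma$.

Let $\hat v_{t+1}$ be the average of $\hat w_t(\theta)$ over $O(T^6\ln(TJ/\delta))$ independent samples. The vector $p_{t+1}$ does not depend on these samples, and $0\le\ip{\hat w_t(\theta)}{p_{t+1}}\le\max_ip^i_{t+1}$. By Hoeffding's inequality and a union bound, \eqref{eq:accuracy} holds for all advisers and all rounds with probability at least $1-\delta$.

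\emph{Computing $\hat w_t(\theta)$.}
Apart from its entropy term, the objective has second derivatives bounded entrywise by $20T^5$. By Pinsker's inequality it is $(6KL+20T^5)$-smooth and $6KL$-strongly convex relative to the entropy on $\cW$. For an objective that is $\Lambda$-smooth and $\mu$-strongly convex in this sense, each step of entropic mirror descent contracts the relative entropy from the minimiser by a factor $1-\mu/\Lambda$ \citep{LFN18}. Each step costs $O(NT)$, so accuracy $\varepsilon$ costs $N\cdot\poly(T,L,\ln(1/\varepsilon))$.

\emph{Computing the split.}
Only $\|\beta\|\le1$ needs to be considered, and the value and gradient of $\chi_t$ cost $O(NT)$ to evaluate. On the relevant domain, $\chi_t$ and its first two derivatives are at most $\exp(\poly(T,L))$. Bisection over $\alpha$ and the ellipsoid method over $\beta$, which has fewer than $T$ coordinates, reach accuracy $\varepsilon$ at cost $N\cdot\poly(T,L,\ln(1/\varepsilon))$.

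\emph{Numerical error.}
It suffices to take $\varepsilon$ to be a small inverse polynomial in $T$ and $L$. An error of $\varepsilon$ in each gradient changes the law of each Langevin step by at most $\varepsilon$ in total variation, which is absorbed by the slack left above. Lemmas~\ref{lem:split}(i) and~\ref{lem:advice} hold for any split with $\chi_t\le\tau$, since $e_t$ is defined by \eqref{eq:split}. Lemma~\ref{lem:split}(ii) uses the optimality of the split in two places. If the gradient at $\beta_t$ has norm at most $\varepsilon$, then strong convexity of $q_t$ gives $\chi_t\le\ell_t+\varepsilon^2/4$. A rejected round in $I$ has $\chi_t\ge\tau-\varepsilon$ in place of $\chi_t=\tau$. Together these changes add at most one to the bounds in that lemma, which affects only the constant $C$.
\end{proof}

\end{document}
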